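# Approximating the 1-Wasserstein Distance between Mixtures and Shallow, Narrow Compatible Circuits in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for optimal transport between probabilistic circuits (PCs) compute upper bounds with no guarantee on their ratio to the Wasserstein distance. We give an approximation scheme for the true 1-Wasserstein distance $W$, when the ground cost is a sum of coordinate metrics of diameter at most one. Consider two compatible PCs of size $s$, with $D$ product layers and at most $k$ product nodes on each non-root scope. The scheme returns a value between $(1-\epsilon)W-\delta$ and $W+\delta$ in randomized time $\exp((kD\log(s/\delta)/\epsilon)^{O(D)})$. For fixed $\epsilon$ and inverse quasi-polynomial $\delta$, this is quasi-polynomial for mixtures of arbitrarily many product distributions, and for circuits of constant depth and polylogarithmic width. The algorithm solves one linear program over the Kantorovich dual. We also show that circuit representations of the coupling cannot achieve this guarantee. For some polynomial-size mixtures on $n+1$ bits, every smooth and decomposable coupling of size $2^{n^{1/3}}$ loses an arbitrarily large polynomial factor.

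## 1 Introduction

The Wasserstein distance measures how far probability mass must travel to turn one distribution into another. For explicitly listed distributions it is the value of a linear program. For compact models over $n$ variables, that program is exponentially large. Exact evaluation is #P-hard already for the squared Euclidean cost between a product distribution and a two-point distribution [Taşkesen et al., 2022].

The usual response is to restrict the coupling. Chen et al. [2018] and Delon and Desolneux [2020] couple Gaussian mixtures component by component, obtaining the Mixture Wasserstein distance $\mathsf{MW}$. Ciotinga and Choi [2025] couple compatible PCs node by node, obtaining the Circuit Wasserstein distance $\mathsf{CW}$. They evaluate it as a proxy for the true distance and propose richer coupling circuits as a route to tighter bounds. Both quantities depend on the representation, and both can be positive when the two distributions are equal.

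More is known for total variation (TV). Following work on mixtures with a fixed number of components [Feng et al., 2026], Bhattacharyya et al. [2026] gave a fully polynomial randomized approximation scheme for PCs with a common scope tree. For the Hamming cost, however, this determines $W$ only within a factor $n$, through $\mathrm{TV}\le W\le n\,\mathrm{TV}$. We know of no earlier subexponential-time algorithm with relative error $\epsilon$ and inverse-polynomial additive error for $W$, even between mixtures of polynomially many product distributions.

This paper gives such an algorithm (Section 3). It rests on two structural results:

1. The Lipschitz constraint of the Kantorovich dual needs to be enforced only at points spliced from *independent* samples of the two models.
2. For shallow, narrow compatible circuits, and for all mixtures of products, some nearly optimal dual function has low degree in the latent variables.

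We then show that no enlargement of the class of coupling circuits can do the same (Section 4). Our results concern order $p=1$, retain the additive error $\delta$, and do not cover deep circuits such as hidden Markov models.

## 2 Preliminaries

We write $\mu(u)$ for the integral of a function $u$ against a measure $\mu$, and $\|\mu\|$ for the $\ell_1$ norm.

**Wasserstein Distance and Critics.** Variable $X_i$ takes values in a finite metric space $(\Omega_i,d_i)$ of diameter at most 1. On $\Omega=\prod_{i\le n}\Omega_i$ we use $d(x,y)=\sum_i d_i(x_i,y_i)$, which includes the Hamming and $\ell_1$ costs. Kantorovich duality states that
$$W(P,Q)=\min_{\pi}\pi(d)=\max_{\phi}\,(P-Q)(\phi),$$
where $\pi$ ranges over couplings and $\phi:\Omega\to[0,n]$ over 1-Lipschitz functions. We call any candidate dual function a *critic*.

**Probabilistic Circuits.** Compatible smooth and decomposable PCs split their scopes in the same way. After merging consecutive sum nodes, a pair of them has the following form.

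**Definition 1 (Compatible pair).** A *scope tree* is a rooted tree whose leaves are the variables and whose internal nodes have at least two children. Let $\Omega_v$ be the product of the alphabets below node $v$. Each node has a list of distributions on $\Omega_v$, called its *components*.

- The components of a leaf are the point masses.
- The components of an internal node are products $\nu_a=\bigotimes_j\nu_{aj}$ over its children $j$. Each *factor* $\nu_{aj}$ is a convex combination of components of $j$.

The distributions $P$ and $Q$ are convex combinations of components of the root. The *depth* $D$ is the height of the tree. The *size* $s$ bounds $n$ and the length of every list. The *width* $k$ is the largest number of components at an internal non-root node, with $k=1$ if $D=1$.

Depth one means mixtures of product distributions. The width restricts neither the number of root components nor the alphabets, and the parameters may be zero. Already at $D=k=2$, unrolling a circuit into a mixture can produce $2^{\Omega(n)}$ components.

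## 3 Approximating Optimal Transport between Probabilistic Circuits

**Theorem 1.** *There is a randomized algorithm that takes a compatible pair of size $s$, depth $D$ and width $k$, together with $\epsilon,\delta\in(0,1/2]$. With probability at least $2/3$ it returns $\widehat W$ satisfying*
$$(1-\epsilon)W(P,Q)-\delta\le\widehat W\le W(P,Q)+\delta .$$
*Its running time is $\exp\big((kD\log(s/\delta)/\epsilon)^{O(D)}\big)$ times a polynomial in the bit length of the input. For mixtures of products, the first factor is $\exp(\epsilon^{-2}\log^{O(1)}(s/\delta))$.*

The distance ranges over $[0,n]$, while $\delta$ enters the exponent only polylogarithmically. For constant depth and polylogarithmic width, we therefore obtain a quasi-polynomial relative approximation whenever the distance is at least inverse quasi-polynomial.

### 3.1 Checking the Lipschitz Constraint on Hybrids

Let $\mu_i=Q_{<i}\otimes P_{>i}$ be the law of an independent prefix from $Q$ and suffix from $P$. Write $(z,u)$ for $z$ with $u$ inserted at position $i$. Define the *violation* of a critic $f$ by
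$$\xi(f)=\sum_{i}\sum_{u,u'\in\Omega_i}\mathbb E_{z\sim\mu_i}\big(f(z,u)-f(z,u')-d_i(u,u')\big)_+ .$$

**Theorem 2.** *Suppose that for every $i$, the matrices $P(x_{<i},x_{\ge i})$ and $Q(x_{<i},x_{\ge i})$ have rank at most $r$. Put $C_*=r^2(20n^2/\delta)^5$. Then every $f:\Omega\to\mathbb R$ satisfies*
$$\Phi(f):=P(\min\{f,n\})-Q(\max\{f,0\})-C_*\,\xi(f)\ \le\ W(P,Q)+\delta/4 .$$

The functional $\Phi$ is concave, and it equals $(P-Q)(f)$ when $f$ is 1-Lipschitz with values in $[0,n]$. For a compatible pair, we number the leaves in depth-first order and take $r=s^D$. This is valid because $X_{<i}$ and $X_{\ge i}$ are independent given the components chosen at the proper ancestors of leaf $i$.

The penalty resembles the gradient penalty of Gulrajani et al. [2017]. The proof (Appendix A.1) shows that hybrids of a nearly optimal coupling are seldom much more likely than independent hybrids. It is related to the displacement convexity of entropy on discrete product spaces [Ollivier and Villani, 2012; Samson, 2020].

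### 3.2 Low-Degree Critics

Let $\mu$ be the law of $(Y_{<i},U,X_{>i})$, where $i$ is uniform, $U$ is uniform on $\Omega_i$, and $X\sim P$ and $Y\sim Q$ are independent.

Top-down sampling of a circuit uses one uniform random number at each tree node to choose a component. Only the position of this number among $O(s^2)$ thresholds matters. Let $\omega_v$ record these positions for $X$ and $Y$ at node $v$, and at the root let it also record $(i,U)$. Then $\mu$ is the law of a function $G(\omega)$ of independent variables with $s^{O(1)}$ values each. Moreover, $\omega_v$ affects only the coordinates below $v$.

**Definition 2 (Features).** A *feature of degree $\theta$* is a function
$$x\mapsto\Pr\big[\omega_{A\cup\{\mathrm{root}\}}=\alpha\mid G(\omega)=x\big],$$
where $A$ is a set of at most $\theta$ non-root nodes. It is zero where $\mu(x)=0$.

There are $s^{O(\theta)}$ features. Each can be evaluated in polynomial time by Bayes' rule and marginal queries, since fixing $\omega_v$ makes the sum nodes of scope $v$ deterministic.

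Set $\lambda=C_0D\log(2s/\delta)$ for a sufficiently large absolute constant $C_0$.

**Theorem 3.** *Consider a compatible pair in which all nonzero distances are at least $\delta/(4n)$. For an explicit $\theta=(k\lambda/\epsilon)^{O(D)}$, there is a 1-Lipschitz $\psi:\Omega\to[0,n]$ with the following properties.*

1. *$(P-Q)(\psi)\ge(1-\epsilon)W(P,Q)-\delta/8$.*
2. *$\psi$ is within $e^{-\lambda}$ in $L^2(\mu)$ of a linear combination of degree-$\theta$ features, with coefficients bounded by $2^\theta n$.*

The proof (Appendices A.2–A.5) smooths an optimal critic with a kernel that erases a few random scopes and fills them in again. Erasure forces low degree, in the spirit of Linial et al. [1993]. The difficulty is to preserve both the Lipschitz constant and the value of the critic.

To preserve the value, the refill must imitate the component that generated the input. Sampling from the posterior is unsuitable: one changed coordinate can switch the posterior and alter the refill in many places. We instead select components at every distance scale, and let fine-scale selections move the refill only slightly. This adapts ideas from private testing and selection [McSherry and Talwar, 2007; Canonne et al., 2019].

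With an accurate refill, the output distribution is nearly a low-degree polynomial in the noise rate. Extrapolating to rate zero recovers the input distribution through a signed combination whose negative part is only $\epsilon/16$. This is what makes the error relative. Signed combinations cannot be applied independently to many children, so each parent's refill is also designed to cancel the drift created by its children.

### 3.3 The Algorithm

The kernels above occur only in the analysis.

**Algorithm 1.**

1. Raise every nonzero distance $d_i(u,u')$ to at least $\delta/(4n)$.
2. List the degree-$\theta$ features.
3. Draw independent pairs $(X,Y)\sim P\otimes Q$, and replace each expectation in $\Phi$ by its sample average.
4. Maximize this empirical objective over feature combinations with coefficients in $[-2^\theta n,2^\theta n]$. Return the maximum.

Step 4 is a linear program. Appendix A.6 completes the analysis.

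### 3.4 Relation to Distances between Gaussian Mixtures

**Corollary 1.** *Theorem 1 holds on $\mathbb R^n$ with cost $\|x-y\|_1$ for univariate Gaussian input nodes whose means and standard deviations have absolute value at most $\Delta\ge1$. The running time has $\log(s\Delta/\delta)$ in place of $\log(s/\delta)$.*

In particular, this covers Gaussian mixtures with diagonal covariances and arbitrarily many components. No separation or lower bound on the variances is needed.

## 4 Limits of Coupling Circuits

One might hope to approach $W$ by keeping the coupling a PC while dropping the node-by-node constraints of $\mathsf{CW}$. This fails even at depth one.

**Theorem 4.** *Fix an integer $c\ge2$. For all large $n$, there are mixtures $P,Q$ of $n^{O(c)}$ product distributions on $\{\pm1\}^{n+1}$ whose Hamming-cost distance satisfies $n^{-c}/4\le W(P,Q)\le n^{-c}/2$. Every coupling of $P$ and $Q$ represented by a smooth and decomposable PC with at most $2^{n^{1/3}}$ edges has expected cost at least $1/(5n)$.*

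The coupling circuit may have any structure, so the bound applies to both $\mathsf{CW}_1$ and $\mathsf{MW}_1$. On the same instances, Algorithm 1 achieves relative error $\epsilon$ in quasi-polynomial time. The proof is in Appendix A.7.

## 5 Conclusion

For mixtures of products, and for compatible circuits of constant depth and polylogarithmic width, the true 1-Wasserstein distance has a quasi-polynomial relative approximation up to an inverse quasi-polynomial additive term. Small coupling circuits cannot certify this value, but low-degree critics can.

We have not resolved the problem for all compatible circuits. Arbitrary depth, large width below the root, polynomial running time and the removal of $\delta$ are not covered. The algorithm produces a critic and no transport plan, and we make no claim that it is practical.

## References

- A. Bhattacharyya, G. Cormode, Y. Fu, K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.
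- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
- Y. Chen, T. Georgiou, A. Tannenbaum. Optimal transport for Gaussian mixture models. IEEE Access, 2018.
- A. Ciotinga, Y. Choi. Optimal transport for probabilistic circuits. UAI, 2025. arXiv:2410.13061.
- J. Delon, A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. SIAM J. Imaging Sci., 2020.
- W. Feng, Y. Fu, M. Yang, A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.
- I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, A. Courville. Improved training of Wasserstein GANs. NeurIPS, 2017.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math., 2018.
- N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. JACM, 1993.
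- J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Y. Ollivier, C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. SIAM J. Discrete Math., 2012.
- P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. arXiv:2003.05179, 2020.
- B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161, 2022.

## A Proofs

### A.1 Proof that Hybrid Constraints Suffice (Theorem 2)

Clipping $f$ to $[0,n]$ can only increase $\Phi$, so assume that $f$ has this range. Let
$$\pi(x,y)=a(x)b(y)e^{-t\,d(x,y)}$$
be the entropically regularized optimal coupling. Its cost tends to $W(P,Q)$ as $t\to\infty$.

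Split the coordinates into a prefix $A$ and a suffix $B$. We denote marginals by their arguments. Since $d$ is additive, $x_A$ and $y_B$ are independent under $\pi$ given $(x_B,y_A)$. Likewise, $x_B$ and $y_A$ are independent given $(x_A,y_B)$. Thus
$$\pi(x,y_A)\pi(x_B,y)=\pi(x,y)\pi(x_B,y_A),\qquad \pi(x,y_B)\pi(x_A,y)=\pi(x,y)\pi(x_A,y_B).$$
Multiplying these identities gives, on the support of $\pi$,
$$\frac{\pi(x_B,y_A)}{P(x_B)Q(y_A)}
=\frac{\pi(y_A|x)\pi(y_B|x)}{\pi(y|x)}\cdot
\frac{\pi(x_A|y)\pi(x_B|y)}{\pi(x|y)}\cdot
\frac{P(x_A)Q(y_B)}{\pi(x_A,y_B)}\cdot
\frac{P(x)}{P(x_A)P(x_B)}\cdot
\frac{Q(y)}{Q(y_A)Q(y_B)} .$$

Each of the first three factors has $\pi$-expectation at most 1. The expectation of the fourth is the squared Frobenius norm of the matrix $P(x)/\sqrt{P(x_A)P(x_B)}$. This matrix has operator norm at most 1 and rank at most $r$, so the expectation is at most $r$. The same holds for the fifth factor.

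Put $\eta=\delta/(20n^2)$. By Markov's inequality, the left side is at most $r^2\eta^{-5}=C_*$ except with probability $5\eta$.

Now draw $(X,Y)\sim\pi$ and let $Z_i=(Y_{<i},X_{\ge i})$. Then
$$f(Z_i)-f(Z_{i+1})\le d_i(X_i,Y_i)+\xi_i(Y_{<i},X_{>i}),$$
where $\xi_i(z)=\max_{u,u'}(f(z,u)-f(z,u')-d_i(u,u'))_+\le n$. The density bound for $Z_i$ shows that the last term has expectation at most $C_*\mu_i(\xi_i)+5\eta n$. Summing over $i$ gives
$$(P-Q)(f)\le\pi(d)+C_*\xi(f)+\delta/4 .$$
Let $t\to\infty$. ∎

### A.2 Recovery Kernels

Appendices A.2–A.5 assume the hypotheses of Theorem 3, so nonzero distances are at least $e^{-\lambda}$. Put $\beta=k\lambda$. Constants in $O(\cdot)$ are absolute and independent of $C_0$. Bounds such as $O(\beta^{13})\le\beta^{14}$ hold because $C_0$ is large. Define
$$\tau=\epsilon\beta^{-6},\quad \eta_h=\tfrac{\epsilon}{16}(\epsilon\beta^{-14})^{D-h},\quad \Lambda_h=e^{\epsilon h/(16D)},\quad \zeta_h=(44s^2)^he^{-\lambda},\quad \rho=\eta_0 .$$
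Then $\zeta_D\le e^{-\lambda/2}$.

A Markov kernel $K$ acts on measures as $\nu K$ and on functions as $Ku$. It is *$\Lambda$-Lipschitz* if $W(K(x),K(x'))\le\Lambda d(x,x')$ for all $x,x'$. Such a kernel maps 1-Lipschitz functions to $\Lambda$-Lipschitz functions.

We will declare some tree nodes *exempt*. A kernel on $\Omega_v$ is *forgetful* if it equals $\mathbb E_SK_S$, where:

- $S$ contains each non-exempt proper descendant of $v$ independently with probability $\rho$;
- the Markov kernel $K_S$ ignores all input coordinates in the scopes of nodes in $S$.

Forgetfulness is preserved by convex combinations and by post-processing.

**Proposition 1.** *The exempt nodes can be chosen so that the root has no exempt child and every other node has at most $\beta^3$. For each node $v$, with $h=D-\mathrm{depth}(v)$, there are then Markov kernels $T_v,T'_v$ on $\Omega_v$ such that:*

- *(a) both kernels are $\Lambda_h$-Lipschitz and forgetful;*
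- *(b) $\Theta_v=(1+\eta_h)T_v-\eta_hT'_v$ satisfies $\|\nu\Theta_v-\nu\|\le\zeta_h$ for every component $\nu$ of $v$;*
- *(c) if $v$ is not the root, then $\|(\nu T'_v-\frac32\nu)_+\|\le\zeta_h$ for every component $\nu$ of $v$.*

Properties (b) and (c) extend to convex combinations of components. At leaves we take both kernels to be the identity. Appendices A.3 and A.4 prove the inductive step.

We use the Hellinger distance $H(\sigma,\sigma')=\|\sqrt\sigma-\sqrt{\sigma'}\|_2$ between nonnegative measures. Its square is jointly convex, subadditive, at most $\|\sigma-\sigma'\|$, and nonincreasing under kernels. For tuples of measures indexed by children, $W$, $H^2$ and $\|\cdot\|$ denote sums over the tuple.

The next lemma is a quadratic variant of the duality for unbalanced transport [Liero et al., 2018].

**Lemma 1.** *For probability measures $R,R'$ on a finite metric space and $\ell>0$, let*
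$$\kappa(R,R';\ell)=\max\Big\{(R-R')(u)-\tfrac14(R+R')(u^2):\ |u|\le2,\ u\text{ is }\tfrac1\ell\text{-Lipschitz}\Big\}\in[0,2].$$
*There is a measure $\pi\ge0$ with marginals $gR$ and $g'R'$, where $0\le g,g'\le1$, such that*
$$\pi(d)\le\ell\kappa,\qquad R((1-g)^2)\le4\kappa,\qquad R'((1-g')^2)\le4\kappa .$$

*Proof.* Apply the minimax theorem to
$$R\big((1-g)^2+gu\big)+R'\big((1-g')^2-g'u\big),$$
with $0\le g,g'\le2$ and $u$ ranging over all $1/\ell$-Lipschitz functions.

The function $t\mapsto\min_{g\in[0,2]}((1-g)^2+gt)$ is nondecreasing, constant for $t\ge2$, and equal to $t-t^2/4$ on $[-2,2]$. Clipping $u$ to $[-2,2]$ therefore does not decrease the inner minimum, and the max–min value is $\kappa$. On the other side, the supremum over $u$ is finite only when $gR$ and $g'R'$ have equal mass. Kantorovich duality then gives $\pi_0$ with these marginals and
$$R((1-g)^2)+R'((1-g')^2)+\pi_0(d)/\ell=\kappa .$$

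Set $\pi(x,y)=\pi_0(x,y)\min\{1,1/g(x)\}\min\{1,1/g'(y)\}$. Its first marginal has a density $\tilde g\le1$ with respect to $R$, and
$$1-\tilde g(x)\le|1-g(x)|+\min\{g(x),1\}\,\mathbb E_{\pi_0}\big[\,|1-g'(y)|\;\big|\;x\big].$$
Jensen's inequality and $g'\le2$ give $R((1-\tilde g)^2)\le2R((1-g)^2)+4R'((1-g')^2)\le4\kappa$. The second marginal is symmetric. ∎

### A.3 Predicting the Refill

Fix an internal node $v$, with components $\nu_a=\bigotimes_j\nu_{aj}$. Assume Proposition 1 for its children, and write $\eta',\Lambda',\zeta'$ for their parameters.

**Targets.** The measure $\min\{\nu_{aj}T'_j,\frac32\nu_{aj}\}$ has mass $1-\vartheta$ with $\vartheta\le\zeta'$. Subtract it from $(2-\vartheta)\nu_{aj}$. The result is a probability measure $R_{aj}$ satisfying
$$\tfrac13\nu_{aj}\le R_{aj}\le2\nu_{aj},\qquad\|2\nu_{aj}-\nu_{aj}T'_j-R_{aj}\|\le2\zeta'. \tag{1}$$
This is the refill that cancels the drift of $T'_j$.

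**Phases.** Use the scales $\ell_i=2^{-i}n$ for $0\le i\le m$, where $m=O(\lambda)$ and $\ell_m\le e^{-3\lambda}$. Write $\kappa_j(a,b,\ell)=\kappa(R_{aj},R_{bj};\ell)$.

Let $p=\lceil\log_2n\rceil+1$. Assign the children independently to sets $J_1,\dots,J_p$, so that each lies in $J_{\le r}=J_1\cup\dots\cup J_r$ with probability $2^{r-p}$. For fixed $(a,b,\ell_i)$, put $\Sigma_r=\sum_{j\in J_{\le r}}\kappa_j$ and $\Sigma_0=0$. Then $\mathbb E\Sigma_1\le2$, and $\mathbb E\Sigma_r=2\mathbb E\Sigma_{r-1}$ for $r\ge2$. By Chernoff bounds,
$$\tfrac12\mathbb E\Sigma_r-O(\lambda)\le\Sigma_r\le2\mathbb E\Sigma_r+O(\lambda)$$
except with probability $2e^{-\lambda}$. A union bound gives a partition, which we fix, such that
$$\Sigma_r\le8\Sigma_{r-1}+O(\lambda)\qquad\text{for all }a,b,i,r. \tag{2}$$

**Lemma 2 (Prediction).** *Fix $r$ and put $J=J_{\le r-1}$. We can exempt $O(\beta^2)$ children in $J_r$, and none if $v$ is the root, so that the following holds. There is a map $x_J\mapsto\widehat R(x_J)$ to tuples of probability measures on the non-exempt children in $J_r$ such that:*

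1. *$W(\widehat R(x_J),\widehat R(x'_J))\le L\,d(x_J,x'_J)$ for all inputs, where $L=O(\beta^4)$.*
2. *For each $a$, with probability at least $1-e^{-\lambda}$ over $x_J\sim\bigotimes_{j\in J}\nu_{aj}$, some tuple $\sigma$ of probability measures satisfies $\|\widehat R(x_J)-\sigma\|\le e^{-\lambda}$ and $H^2(\sigma,R_a)=O(\beta^3)$. If $v$ is not the root, it also satisfies $\sigma_j\le2R_{aj}$ for each $j$.*

*Proof.* Call $a,b$ *$\ell$-separated* if $\sum_{j\in J}\kappa_j(a,b,\ell)\ge C_2\lambda$, for a large absolute constant $C_2$. Otherwise call them *$\ell$-close*.

Closeness at one scale implies closeness at all larger scales. Every pair is $\ell_0$-close, because the sum is then at most 1. By (2), an $\ell$-close pair satisfies
$$\sum_{j\in J_r}\kappa_j(a,b,\ell)\le\bar\kappa,\qquad\text{where }1\le\bar\kappa=O(\lambda). \tag{3}$$

*Step 1: tests.* Suppose that $a,b$ are $\ell$-separated, and let $u_j$ attain $\kappa_j(a,b,\ell)$. Put $\tilde u_j=2u_j-T'_ju_j$. This function is $4/\ell$-Lipschitz and bounded by 6. By (1) and property (c),
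$$|\nu_{aj}(\tilde u_j)-R_{aj}(u_j)|\le4\zeta',\qquad \nu_{aj}(\tilde u_j^2)\le11\nu_{aj}(u_j^2)+8\zeta'\le33R_{aj}(u_j^2)+8\zeta' .$$
The same bounds hold for $b$. The gap between the two targets is
$$\Gamma=\sum_{j\in J}(R_{aj}-R_{bj})(u_j)=\sum_{j\in J}\kappa_j+\tfrac14\sum_{j\in J}(R_{aj}+R_{bj})(u_j^2)\ge C_2\lambda .$$
Define
$$U_{ab}(x_J)=\sum_{j\in J}\Big(\tilde u_j(x_j)-\tfrac12(R_{aj}+R_{bj})(u_j)\Big),\qquad U_{ba}=-U_{ab}.$$
Under $\nu_a$, the statistic $U_{ab}$ has mean at least $\Gamma/2-4$ and variance at most $132\Gamma+8$. Bernstein's inequality gives $\Pr[U_{ab}<3\lambda]\le e^{-3\lambda}$. The same holds for $U_{ba}$ under $\nu_b$.

*Step 2: selection.* At each scale $\ell_i$, independently select a component $b_i$, choosing $b$ with probability proportional to
$$\exp\Big(\min\big\{0,\ \min_{c\ \ell_i\text{-separated from }b}U_{bc}(x_J)\big\}\Big).$$
The exponents are $4/\ell_i$-Lipschitz. Hence the law of $b_i$ is $4/\ell_i$-Lipschitz in total variation.

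Call the sequence $(b_i)$ *correct* for $a$ if every $b_i$ is $\ell_i$-close to $a$. Except with probability $e^{-\lambda}$ over $x_J\sim\nu_a$, all tests of $a$ against separated components are at least $3\lambda$. On this event $a$ has weight 1, and each component separated from it has weight at most $e^{-3\lambda}$. The sequence is then correct with probability at least $1-e^{-2\lambda}$.

*Step 3: chaining.* We associate tuples $\sigma^{(0)},\sigma^{(1)},\dots$ with the sequence, where $\sigma^{(i)}$ depends only on $b_0,\dots,b_i$. At step $i\ge1$, look for a component $c$ that is $\ell_{i-1}$-close to both $b_{i-1}$ and $b_i$, taking the first in a fixed order. If there is none, stop. A correct sequence never stops early.

Steps 4 and 5 define the tuples so that
$$W(\sigma^{(i-1)},\sigma^{(i)})\le L_1\ell_{i-1},\qquad 1\le L_1=O(\beta^3). \tag{4}$$
Let $\widehat R(x_J)$ be the expectation of the last tuple.

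Two sequences that agree before index $i$ end within distance $8L_1\ell_i$ of each other. For $i\ge1$ this follows by summing (4), and for $i=0$ it follows from the diameter bound $n=\ell_0$. Changing the laws of the $b_i$ one at a time proves assertion 1 with $L=32(m+1)L_1$.

*Step 4: the root.* Start from $\sigma^{(0)}=R_{b_0}$. We describe how to *push* a tuple $\sigma$ from a component $b$ to an $\ell$-close component $c$.

Lemma 1 and (3) give partial couplings of total cost at most $\ell\bar\kappa$. Their marginals $\alpha,\alpha'$ satisfy $H(\alpha,R_b),H(\alpha',R_c)\le2\sqrt{\bar\kappa}$. Put $M=2m+1$. Move the mass $\sigma^-=\min\{\sigma,M^2\alpha\}$ according to the conditional laws of these couplings, and leave the rest in place. The resulting tuple $\sigma'$ satisfies $W(\sigma,\sigma')\le M^2\ell\bar\kappa$. Subadditivity and data processing give
$$H^2(\sigma',\alpha')\le H^2(\sigma^-,\alpha)+\|\sigma-\sigma^-\|\le(1-1/M)^{-2}H^2(\sigma,\alpha).$$
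For the last inequality, note that at a point with $\sigma>M^2\alpha$,
$$(M-1)^2\alpha+\sigma-M^2\alpha\le\sigma\le(1-1/M)^{-2}(\sqrt\sigma-\sqrt\alpha)^2 .$$
Consequently, $H(\sigma',R_c)\le(1-1/M)^{-1}\big(H(\sigma,R_b)+4\sqrt{\bar\kappa}\big)$.

Obtain $\sigma^{(i)}$ by pushing from $b_{i-1}$ to $c$ and then to $b_i$, both at scale $\ell_{i-1}$. This gives (4). Since $(1-1/M)^{-2m}\le e$, a correct sequence ends with $H(\sigma^{(m)},R_{b_m})\le8em\sqrt{\bar\kappa}$.

The component $b_m$ is $\ell_m$-close to $a$. The marginals of their partial couplings differ in norm by at most $2e^{\lambda}\ell_m\bar\kappa\le1$, so $H(R_{b_m},R_a)\le4\sqrt{\bar\kappa}+1$. Thus $H^2(\sigma^{(m)},R_a)=O(\lambda^3)$.

Take $\sigma$ to be the average of $\sigma^{(m)}$ conditioned on correctness. It is within $2ne^{-2\lambda}$ of $\widehat R(x_J)$, and convexity proves assertion 2.

*Step 5: other nodes.* Here there are at most $k$ components. Let $\ell_{ab}$ be the smallest scale at which $a,b$ are close, and take a minimum spanning tree for these weights.

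For each edge $ab$ and each $j\in J_r$, take the partial coupling of Lemma 1 at scale $\ell_{ab}$. Complete it to a coupling of $R_{aj}$ and $R_{bj}$, marking a pair *kept* if it is drawn from the partial coupling. For each $j$, glue these marked couplings along the spanning tree. This gives a Markov field $(Z_a)_a$ with $Z_a\sim R_{aj}$.

Let $f_{aj}R_{aj}$ be the law of $Z_a$ restricted to the event that all edges are kept. Its mass $\gamma_j$ does not depend on $a$. A union bound gives
$$1-f_{aj}(Z_a)\le\sum_{\text{edges}}\Pr[\text{edge not kept}\mid Z_a].$$
For an edge whose endpoint nearer to $a$ is $b$, the summand is $\mathbb E[1-g(Z_b)\mid Z_a]$, where $g$ is the corresponding density in Lemma 1. By Jensen's and Minkowski's inequalities and (3),
$$\sum_{j\in J_r}R_{aj}\big((1-f_{aj})^2\big)\le4k^2\bar\kappa .$$

Exempt the children with $\gamma_j<1/2$. Since $(1-\gamma_j)^2\le R_{aj}((1-f_{aj})^2)$, there are at most $16k^2\bar\kappa$ of them. For the other children, put $\sigma_{aj}=f_{aj}R_{aj}/\gamma_j$. Then $\sigma_{aj}\le2R_{aj}$, and
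$$H(\sigma_{aj},R_{aj})\le H(f_{aj}R_{aj},R_{aj})+1-\sqrt{\gamma_j}\le2\sqrt{R_{aj}((1-f_{aj})^2)}.$$
Hence $H^2(\sigma_a,R_a)\le16k^2\bar\kappa$.

For a tree edge $ab$, conditioning on all edges being kept gives a coupling that shows $W(\sigma_a,\sigma_b)\le2\bar\kappa\ell_{ab}$. Any $\ell$-close pair is joined in the minimum spanning tree by edges of weight at most $\ell$. For such a pair, $W(\sigma_a,\sigma_b)\le2k\bar\kappa\ell$.

Set $\sigma^{(i)}=\sigma_{b_i}$, which gives (4). A correct sequence ends within $4k\bar\kappa e^{\lambda}\ell_m$ of $\sigma_a$ in norm. Assertion 2 therefore holds with $\sigma=\sigma_a$. ∎

### A.4 Proof of Proposition 1

Across all phases, Lemma 2 exempts $O(p\beta^2)\le\beta^3$ children. For $\eta'\le t\le\tau$, define a kernel $M_r^t$ on $\Omega_v$. It changes only the children in $J_r$, independently given the input, using
$$K_j^t=\begin{cases}(1-2t)\Theta_j+tT'_j+t\widehat R_j(x_J),&j\text{ not exempt},\\(1-2t)\Theta_j+2tT'_j,&j\text{ exempt}.\end{cases}$$
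Since $t\ge\eta'$, all coefficients of $T_j$ and $T'_j$ are nonnegative. Thus $M_r^t$ is a Markov kernel. Call any composition $M_1^{t_1}\cdots M_p^{t_p}$ a *sweep*, with phase 1 applied first.

**Sweeps are Lipschitz.** Let $d^{(r)}$ be the metric that weights children in $J_{\le r}$ by 1 and all others by $\Lambda'$. By Lemma 2, $M_r^t$ is $(1+\tau L)$-Lipschitz from $d^{(r-1)}$ to $d^{(r)}$. A sweep therefore has Lipschitz constant at most $\Lambda'e^{p\tau L}$. This is at most $\Lambda_h$, because $pD=O(\lambda)$ and $L=O(\beta^4)$.

**Sweeps are forgetful.** A sweep can be sampled in two stages. First, replace each non-exempt child in $J_r$ by a blank with probability $t_r\ge\rho$, and pass every unblanked child through a convex combination of $T_j$ and $T'_j$. Second, fill the blanks in phase order. The first stage is forgetful by induction, and the second reads only the output of the first.

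**Dependence on the noise rate.** Fix a component $\nu=\nu_a$ and a phase $r$. Call $x_J$ *good* if assertion 2 of Lemma 2 holds, and let $\sigma$ be the tuple it provides. For exempt children, set $\sigma_j=2\nu_{aj}-R_{aj}$. Each of these adds at most 2 to the squared Hellinger distance, so over all of $J_r$,
$$H^2(\sigma,R_a)\le B=O(\beta^3).$$
By (1) and property (b), the law of the output on $J_r$, given a good $x_J$, is within $2n\zeta'+e^{-\lambda}$ of
$$F_{x_J}(t)=\bigotimes_{j\in J_r}\big(\nu_{aj}+t(\sigma_j-R_{aj})\big).$$

Integrate over good $x_J$, retaining $x_J$ and the untouched children. This gives a measure-valued polynomial $F(t)$ with
$$\|\nu M_r^t-F(t)\|\le e_1:=2n\zeta'+2e^{-\lambda},\qquad\|F(0)-\nu\|\le e^{-\lambda}. \tag{5}$$

We claim that $\|F(t)\|\le e^{9B}$ for complex $|t|\le1$. Work at one point of one child, dropping subscripts. Put $u=\sigma-R$ and $w=(\sqrt\sigma-\sqrt R)^2$. Then
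$$|\nu+tu|\le\nu+\operatorname{Re}(t)\,u+\min\{2|u|,\ u^2/(2\nu)\}.$$
If $\sigma\le4R$, then $u^2\le9Rw\le18\nu w$. Otherwise $|u|\le3w$. In both cases the minimum is at most $9w$. Since $u$ has total mass zero, the factor for child $j$ has norm at most $1+9H^2(\sigma_j,R_{aj})$. This proves the claim.

By Cauchy's estimates, for $0\le t\le1/2$ the polynomial $F(t)$ is within $e^{-\lambda}$ of its Taylor truncation at degree $q=\lceil13B+2\lambda\rceil=O(\beta^3)$.

**Extrapolation.** Lagrange interpolation at the Chebyshev extremal points $t_0,\dots,t_q$ of $[\eta',\tau]$ gives coefficients $c_i$ with $\sum_ic_i\,g(t_i)=g(0)$ for every polynomial $g$ of degree at most $q$. In particular, $\sum_ic_i=1$. Writing $\mathrm{Ch}_q$ for the Chebyshev polynomial, they satisfy
$$\sum_i|c_i|=\mathrm{Ch}_q\Big(\frac{\tau+\eta'}{\tau-\eta'}\Big)\le\exp(4q^2\eta'/\tau).$$
Here we used $\eta'\le\tau/2$ and $\mathrm{Ch}_q(1+y)\le\cosh(q\sqrt{2y})\le e^{q^2y}$.

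Put $\Theta^{(r)}=\sum_ic_iM_r^{t_i}$ and $\Theta_v=\Theta^{(1)}\cdots\Theta^{(p)}$. The latter is a linear combination of sweeps. Its coefficients sum to 1, and their absolute values sum to at most
$$\exp(4pq^2\eta'/\tau)\le e^{\eta_h}\le1+2\eta_h .$$
Group the positive and negative terms, adding and subtracting one sweep if necessary. This writes $\Theta_v=(1+\eta_h)T_v-\eta_hT'_v$, where $T_v$ and $T'_v$ are convex combinations of sweeps. Property (a) follows.

By (5) and the Taylor bound, $\|\nu\Theta^{(r)}-\nu\|\le2e_1+3e^{-\lambda}$. Telescoping over the phases gives
$$\|\nu\Theta_v-\nu\|\le2p(2e_1+3e^{-\lambda})\le44s^2\zeta'=\zeta_h,$$
which is (b).

**Domination.** Suppose that $v$ is not the root, so that $\sigma_j\le4\nu_{aj}$. The functions $g_j=(\sigma_j-R_{aj})/\nu_{aj}$ are independent under $\nu$, have mean zero, and are bounded by 4. They also satisfy $\sum_j\nu_{aj}(g_j^2)\le12B$. For $V=\sum_jg_j$, it follows that $\mathbb Ee^{V/4}\le e^B$.

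The density of $F_{x_J}(t)$ with respect to $\bigotimes_{j\in J_r}\nu_{aj}$ is $\prod_j(1+tg_j)\le e^{tV}$. With $b=1/(3p)$, its mass above $e^b$ is at most
$$\mathbb E\big[e^{tV};\,tV>b\big]\le\exp\big(B+b-b/(4t)\big)\le e^{-\lambda},$$
because $t\le\tau\le1/(12p(B+1+\lambda))$.

Together with (5), this gives $\|(\nu M_r^t-e^b\nu)_+\|\le e_1+e^{-\lambda}$. Since $e^{pb}<3/2$, every sweep $K$ satisfies
$$\|(\nu K-\tfrac32\nu)_+\|\le\tfrac32p(e_1+e^{-\lambda})\le\zeta_h .$$
Convexity gives (c). ∎

### A.5 Proof that Low-Degree Critics Are Nearly Optimal (Theorem 3)

Let $T,T'$ be the root kernels, and put $\eta=\eta_D$ and $\Lambda=\Lambda_D$. Take an optimal critic $\phi$ and define $\psi=T\phi/\Lambda$. This function is 1-Lipschitz with values in $[0,n]$.

The function $T'\phi$ is $\Lambda$-Lipschitz, so $(P-Q)(T'\phi)\ge-\Lambda W$. Property (b) gives
$$(1+\eta)(P-Q)(T\phi)\ge W+\eta(P-Q)(T'\phi)-2n\zeta_D\ge(1-\eta\Lambda)W-2n\zeta_D .$$
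This proves assertion 1.

By forgetfulness, $\psi\circ G=\mathbb E_S\Psi_S$, where $0\le\Psi_S\le n$. The function $\Psi_S$ does not depend on $\omega_w$ if $w$ or one of its ancestors is in $S$.

Map each non-root node to the nearest non-exempt node on its path to the root, allowing the node itself. The image is never the root, and each image has at most $\beta^{3D}$ preimages. Say that a set $A$ of non-root nodes *survives* if none of its images lies in $S$. This has probability at most $\exp(-\rho|A|\beta^{-3D})$.

Condition on $\omega_{\mathrm{root}}$, and take the orthogonal Efron–Stein decomposition $\psi\circ G=\sum_A\psi_A$ [O'Donnell, 2014, Chapter 8]. Here $\psi_A$ depends only on $\omega_A$ and satisfies $\|\psi_A\|_\infty\le2^{|A|}n$. The component $(\Psi_S)_A$ vanishes unless $A$ survives. Cauchy–Schwarz therefore gives
$$\|\psi_A\|_2^2\le\Pr[A\text{ survives}]\ \mathbb E_S\|(\Psi_S)_A\|_2^2 .$$
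For $\theta=\lceil4\lambda\beta^{3D}/\rho\rceil$, summing yields
$$\sum_{|A|>\theta}\|\psi_A\|_2^2\le n^2e^{-4\lambda}\le e^{-2\lambda}.$$

The truncation $\sum_{|A|\le\theta}\psi_A$ is a combination of indicators of events $\omega_{A\cup\{\mathrm{root}\}}=\alpha$, with coefficients bounded by $2^\theta n$. Take its conditional expectation given $G(\omega)$. The result is a combination of features with the same coefficients, and its $L^2$ distance from $\psi$ is no larger. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

Step 1 of Algorithm 1 preserves the metric axioms. It changes the distance to some $W'\in[W,W+\delta/4]$. By Theorem 2, every critic has $\Phi\le W'+\delta/4$.

The measures $P$, $Q$, and $\mu_i$ with any fixed value inserted at position $i$ are all at most $ns\mu$. Hence
$$|\Phi(f)-\Phi(f')|\le4C_*s^5\|f-f'\|_{L^1(\mu)} .$$
Since $4C_*s^5e^{-\lambda}\le\delta/8$, Theorem 3 provides a feasible feature combination with $\Phi\ge(1-\epsilon)W'-\delta/4$.

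Let $N=s^{O(\theta)}$ be the number of features. On the coefficient box, the contribution of one sample is concave and piecewise linear. Its magnitude and Lipschitz constant are polynomial in $C_*,s,N,2^\theta$. By Hoeffding's inequality and a union bound over a grid, $\mathrm{poly}(C_*,s,N,2^\theta,1/\delta)$ samples estimate $\Phi$ within $\delta/4$ on the whole box, with probability at least $2/3$. The claimed bounds on $\widehat W$ follow.

The linear program has $\exp(O(\theta\log s+\lambda))$ variables and constraints. Substituting $\theta$ gives the running time. For $D=1$, we have $\theta=\epsilon^{-2}\lambda^{O(1)}$. ∎

For Corollary 1, clip each variable to $[-\Delta',\Delta']$, where $\Delta'=O(\Delta\sqrt{\log(2n\Delta/\delta)})$. Then round it to a grid of spacing $\delta/(16n)$. Compute the cell probabilities to sufficient inverse-polynomial accuracy in $s\Delta/\delta$. These operations move each distribution by at most $\delta/4$ in $W$. They preserve depth and width, and produce alphabets of size $\mathrm{poly}(n\Delta/\delta)$. Rescale distances by $1/(2\Delta')$ and apply Theorem 1 with additive error $\delta/(4\Delta')$. ∎

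### A.7 Proof of the Lower Bound for Coupling Circuits (Theorem 4)

**Construction.** Put $N=n^{2c}$, $w=\lceil20\ln(8N)\rceil$ and $t=2\lceil n^{1/3}\rceil$. Choose $N$ independent uniform sequences in $[n]^w$. Let $\chi_l(x)$ be the product of the variables listed in sequence $l$, with multiplicity.

Call a partition of $[n]$ *balanced* if both sides have size at least $n/3$. It *splits* a sequence if each side contains at least $w/10$ of the entries. With positive probability, both of the following hold.

(i) *Every balanced partition splits all but at most $n$ sequences.* By Hoeffding's inequality, a given sequence is unsplit with probability at most $1/(4N)$. The union bound over partitions and sets of $n$ sequences is at most $2^nN^n(4N)^{-n}=2^{-n}$.

(ii) *Among any $t'\le t$ sequences, fewer than $wt'/100$ entries repeat an earlier entry.* The failure probability is at most
$$\sum_{t'\ge1}\big(N2^w(wt/n)^{w/100}\big)^{t'}=o(1).$$

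By (ii), among any $t'\le t$ sequences, some sequence has fewer than $w/50$ entries that occur more than once in the collection. If a partition splits this sequence, then it has a uniquely occurring entry on each side. Under the uniform distribution $U$, the restrictions of the split characters to either side are therefore $t$-wise independent uniform signs. The full characters $\chi_l$ are also $t$-wise independent.

On the variables $x_0,\dots,x_n$, define
$$\phi=x_0\sum_l\chi_l,\qquad P=U,\qquad Q=(1+\phi/N)U .$$
Then $Q$ is the average of the uniform distributions on the sets $\{x_0\chi_l=1\}$. It is thus a mixture of at most $N2^w=n^{O(c)}$ products.

Changing only $x_0$ gives a coupling whose cost equals the total variation distance, so $W=U(|\phi|)/(2N)$. The second and fourth moments give $\sqrt{N/3}\le U(|\phi|)\le\sqrt N$, which proves the bounds on $W$. Also, $(Q-P)(\phi)=1$.

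**Small circuits.** Let $\pi$ be a coupling represented by a PC with $S\le2^{n^{1/3}}$ edges. Let $\pi^X,\pi^Y$ be the marginals of its restriction to $\{x\ne y\}$, and let $\gamma$ be their common mass. Then $\pi^Y(\phi)-\pi^X(\phi)=1$. We show that
$$|\pi^X(\phi)|\le2n\gamma+o(1),$$
using only $P\le2U$. The same argument applies to $\pi^Y$. Together these give $\gamma\ge1/(5n)$, which is a lower bound on the cost.

We use the standard balanced decomposition [Martens and Medabalimi, 2014]. Make all product nodes binary. In each induced tree, descend through the child containing more of $x_1,\dots,x_n$, until at most $2n/3$ of them remain. Group the induced trees by the node reached. This writes $\pi$ as a sum of $O(S)$ nonnegative measures, each a product across a partition of the variables that is balanced on $x_1,\dots,x_n$.

Fix one term $\pi'$. Let $I$ contain the indices $i\ge1$ for which $x_i$ and $y_i$ lie on different sides.

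- If $|I|\le2t$, fix $x_0,y_0,x_I,y_I$. The event $x\ne y$ is then a disjoint union of at most two product events. So the restriction of $\pi'$ is a sum of $O(2^{4t})$ product measures.
- If $|I|>2t$, choose a set $I'\subseteq I$ of size $t$ whose $x$-variables all lie on one side. Then $\pi'(x=y)\le\max_z\pi'(x_{I'}=z)\le2^{1-t}$. So the restriction can be replaced by $\pi'$ itself with this error.

It follows that $\pi^X$ is within $O(S2^{-t})$ of a sum of $O(S2^{4t})$ measures $\sigma\le2U$. Each has $x_0$ fixed and is a product across a balanced partition. Discard those with mass below $2^{-6t}$, at a further cost of $O(S2^{-2t})$.

For a remaining $\sigma$, the normalized marginal on each side has density at most $2^{6t+1}$. Let $\chi'_l$ denote the restrictions of the split characters to that side. For any unit vector $(a_l)$, Hölder's and Khintchine's inequalities give
$$\mathbb E_{\sigma/\|\sigma\|}\sum_la_l\chi'_l\le2^{(6t+1)/t}\Big\|\sum_la_l\chi'_l\Big\|_{L^t(U)}\le2^7\sqrt t .$$
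Khintchine's inequality applies because $t$ is even and the signs are $t$-wise independent. Hence $\sum_l(\mathbb E\chi'_l)^2\le2^{14}t$ on each side.

By Cauchy–Schwarz, the split characters contribute at most $2^{14}t\le n$ to $|\sigma(\phi)|/\|\sigma\|$. By (i), the unsplit characters contribute at most $n$. Finally, the discarded errors contribute $O(NS2^{-t})=o(1)$. This proves the claim and the theorem. ∎
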